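# A Polynomial-Time Approximation Scheme for Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that assists a person has to act before it knows what she wants. Cooperative Inverse Reinforcement Learning (CIRL) models this as a game with a shared reward whose parameter $\theta\in\Theta$ is known only to the human. Malik et al. (2018) gave a Bellman update for CIRL that saves a factor exponential in $|\Theta|$ at each step and extends to suboptimal humans. When transitions are random, however, the known methods with accuracy guarantees remain exponential in the number of world states or in $|\Theta|$. We remove both from the exponent. For a fixed horizon $T$ and a fixed number $m$ of human actions, we compute an $\epsilon$-optimal plan in time polynomial in the numbers of states and robot actions. The time does not depend on $\Theta$, which may be infinite. The guarantee covers rational humans, Boltzmann-rational humans at every temperature, and any other human whose value is Lipschitz in her Q-values. For the first two models the exponent grows as $(m\operatorname{polylog}m)^T$, and we give nearly matching lower bounds.

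## 1. Introduction

People find it hard to write down their objectives, so a useful robot must learn them while it works. CIRL (Hadfield-Menell et al., 2016) treats this *value alignment* problem as a game. A human **H** and a robot **R** receive the same reward, and only **H** knows its parameter.

Consider the kitchen of Malik et al. (2018), where **R** infers a recipe from the ingredients that **H** prepares. Suppose that the recipe book is enormous and that food sometimes burns. A planner can enumerate what **H** might do for each recipe, but there are exponentially many such rules. Malik et al. avoid this by computing her response to each plan of **R**. Their planner must then enumerate the plans, and a plan prescribes a reaction to every accident. There are exponentially many of those too.

We show that neither enumeration is needed. We make three contributions.

**1. A Compressed Bellman Update.** We give a version of the update of Malik et al. that keeps a number of plans per state independent of the number of states. It is near-optimal for every Lipschitz human model, including those for which pruning by dominance is not justified (Theorem 1).

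**2. Independence of $\Theta$.** It suffices to run this update on a sample of reward parameters, whose size depends on neither $\Theta$ nor the state space (Theorem 2). Our main result (Theorem 3) is the resulting running time,
$$|\mathcal A^R|^{\,c}\cdot\operatorname{poly}(|X|),$$
where $X$ is the state space and $\mathcal A^R$ is the set of robot actions. For rational and Boltzmann-rational humans, $c=(m\operatorname{polylog}m)^T\epsilon^{-2-\rho}$, for any fixed $\rho>0$. The corresponding exponent for plan enumeration is $(m|X|)^{T-1}$.

**3. Lower Bounds.** The sample size is nearly optimal, unconditionally (Theorem 5). Under a standard hardness hypothesis, so is the dependence of the running time on $m^T$. The error $\epsilon$ cannot be removed, because exact planning is NP-hard with two steps and two actions per player (Theorem 6).

## 2. Background

### 2.1 Cooperative Inverse Reinforcement Learning

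A CIRL game has a finite set $X$ of world states and an initial state $x_0$. The human has $m\ge2$ actions $a\in\mathcal A^H$, and the robot has $A\ge2$ actions $u\in\mathcal A^R$. They move simultaneously. The next state is $y$ with probability $P(y\mid x,a,u)$, and both players observe states and past actions.

A parameter $\theta$ is drawn from a prior $b$ on $\Theta$ and shown to **H**. The shared reward is $r(x,a,u,\theta)\ge0$, the discount is $\gamma\in(0,1]$, and the horizon is $T$. We scale rewards so that every play of at most $T$ steps, from any state, has discounted return at most 1.

### 2.2 The Update of Malik et al.

Let $\Sigma_t(x)$ be the set of $t$-step robot plans from $x$. The empty plan has value 0. A plan $\sigma=(u,v)\in\Sigma_t(x)$ consists of an action $u$ and continuations $v(a,y)\in\Sigma_{t-1}(y)$. The human knows the plan and acts according to a distribution $\pi_H$ determined by her Q-values. The update is
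$$
\begin{aligned}
Q_\sigma(\theta,a)&=r(x,a,u,\theta)+\gamma\sum_y P(y\mid x,a,u)\,\alpha_{v(a,y)}(\theta),\\
\alpha_\sigma(\theta)&=B_{x,\theta}\big(Q_\sigma(\theta,\cdot)\big),\qquad B_{x,\theta}(Q)=\sum_a\pi_H(a\mid Q,x,\theta)\,Q_a .
\end{aligned}\tag{1}
$$
Both $Q_\sigma$ and $\alpha_\sigma$ are expected returns, so they lie in $[0,1]$. Write
$$V(\sigma)=\mathbb E_{\theta\sim b}\,\alpha_\sigma(\theta),\qquad V^*=\max_{\sigma\in\Sigma_T(x_0)}V(\sigma).$$
The *loss* of a plan is $V^*-V(\sigma)$.

For a rational human, $B=\max$. Theorem 1 of Malik et al. states that value iteration with this update is then optimal. Their Theorem 2 states that each step is cheaper, by a factor $m^{|\Theta|}$, than in the POMDP reduction of Hadfield-Menell et al.

Our notation differs from theirs in two ways. We include the current reward and the discount in $Q$, which reparameterizes $\pi_H$. We also let $v$ depend on the observed state $y$. This is unnecessary for deterministic transitions, but optimality requires it for random ones. There are then $A^{\sum_{t<T}(m|X|)^t}$ plans.

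### 2.3 Models of the Human

We call the human **$L$-Lipschitz**, where $L\ge1$, if for all $x,\theta$ and $Q,Q'\in[0,1]^m$,
$$|B_{x,\theta}(Q)-B_{x,\theta}(Q')|\le L\max_a|Q_a-Q'_a|.$$

A rational human is 1-Lipschitz. So is one who acts uniformly at random with a fixed probability and rationally otherwise. A Boltzmann-rational human has $\pi_H(a\mid Q)\propto e^{\beta Q_a}$. She is $(1+2\ln m)$-Lipschitz for every $\beta\ge0$ (Lemma A.1). Since $B$ may depend on $\theta$, her degree of rationality may itself be hidden from **R**.

We assume that $r$ and $B$ are measurable in $\theta$ and can be evaluated in time polynomial in the number of digits requested. Running times suppress polynomial factors in the bit length of $P$ and of any explicitly given prior.

## 3. A Compressed Bellman Update for CIRL

Value iteration usually discards dominated plans. This needs $B$ to be monotone, and the Boltzmann operator is not: it decreases in $Q_a$ when $Q_a<B(Q)-1/\beta$. We instead discard a plan when another has nearly the same $\alpha$-vector. The difficulty is that a backup sums over $|X|$ next states, and rounding errors must not accumulate over that sum.

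In this section $\Theta$ has $n$ elements. Fix $\epsilon\in(0,1]$ and set
$$\kappa=2\lceil T\ln m\rceil,\qquad \delta=\frac1{\lceil 8TL^T/\epsilon\rceil},\qquad \eta=\frac{\delta^2}{16\kappa},\qquad h=\frac{\delta\eta}{4}.$$
None of these depends on $X$ or $n$. We measure vectors in the norm $\|f\|=(\sum_\theta b(\theta)|f(\theta)|^\kappa)^{1/\kappa}$.

### 3.1 Labels

A *label* is a point of the grid $\{0,h,2h,\dots,1\}^n$. Let $\operatorname{clip}$ truncate each coordinate to $[0,1]$. Let $[z]$ be a label within $h$ of $\operatorname{clip}(z)$ in each coordinate.

Consider an indexed family $(f_\sigma)$ of vectors in $[0,1]^n$. A **$\zeta$-summary** of it is a set of pairs $(\sigma,\ell)$, with at most one pair for each label $\ell$, such that:

- every pair satisfies $\|\ell-f_\sigma\|\le\zeta$;
- every vector of the family is within $\zeta$ of some label in the set.

### 3.2 Averaging over Next States

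The procedure Mix receives a distribution $P$ on $X$ and a nonempty set $\Gamma(y)$ of labelled plans for each $y$. A *selection* picks one element of each $\Gamma(y)$, with label $\ell_y$. Mix summarizes the vectors $\sum_yP(y)\ell_y$ over all selections. Call $y$ *light* if $P(y)\le\eta$, and *heavy* otherwise.

1. For each label $z_0$, use linear programming to look for distributions $\lambda_y$ on $\Gamma(y)$, for the light $y$, such that $z=\sum_{y\text{ light}}P(y)\,\mathbb E_{\lambda_y}\ell_y$ satisfies $\|z-z_0\|_\infty\le h$.
2. If they exist, sample independently from the $\lambda_y$, repeating until $\|\sum_{y\text{ light}}P(y)\ell_y-z\|\le\delta/2$. Store this partial selection with label $z_0$.
3. Process the heavy states one at a time. Extend each stored selection, with label $z_0$, by each element of $\Gamma(y)$, and label the result $[z_0+P(y)\ell_y]$. Keep one extended selection for each label.

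The light states average out, and there are fewer than $1/\eta$ heavy ones.

### 3.3 Adapting Value Iteration

**Algorithm 1.** Let each $\Gamma_0(x)$ contain the empty plan with label 0. For $t=1,\dots,T$, each state $x$ and each robot action $u$, do the following.

1. For each $a$, compute $G_a=\text{Mix}\big(P(\cdot\mid x,a,u),\Gamma_{t-1}\big)$.
2. For each way of choosing one pair $(v_a,g_a)\in G_a$ for every $a$, form the plan $\sigma=(u,v)$ with $v(a,\cdot)=v_a$. Give it the label
$$\ell=\Big[\theta\mapsto B_{x,\theta}\Big(\operatorname{clip}\big(r(x,a,u,\theta)+\gamma g_a(\theta)\big)_{a\in\mathcal A^H}\Big)\Big].$$
3. Add $(\sigma,\ell)$ to $\Gamma_t(x)$ unless that label is already present.

Return the plan in $\Gamma_T(x_0)$ whose label has the largest mean under $b$. Plans are stored as pointers to their continuations.

**Theorem 1.** *For an $L$-Lipschitz human, Algorithm 1 always returns a plan with loss at most $\epsilon$. Its expected running time is $A\cdot D^{O(mn)}\operatorname{poly}(|X|)$, where $D=2mTL^T/\epsilon$.*

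Proofs are collected in Appendix A.

## 4. Sampling the Reward Parameters

Now let $\Theta$ be arbitrary, and suppose only that we can sample from $b$. Draw $\theta_1,\dots,\theta_k$ independently and put $\hat V(\sigma)=\frac1k\sum_i\alpha_\sigma(\theta_i)$. A union bound over plans would require $k$ of order $(m|X|)^{T-1}$. Far fewer samples suffice.

Fix any $p\in(2,3]$. Let $\Lambda=C_pL^p\,m\ln m$, where the constant $C_p$ depends only on $p$ and is given in Lemma A.3. Define
$$\Phi=\min\left\{\ \epsilon^{-2}\Big(\sum_{t=0}^{T-1}(\gamma Lm)^t\Big)^2,\quad \epsilon^{-p}\sum_{t=0}^{T-1}(\gamma^p\Lambda)^t\right\}.\tag{2}$$

**Theorem 2.** *There is a constant $C'_p$ such that, if $k\ge C'_p\Phi\ln A$, then*
$$\mathbb E\max_{\sigma\in\Sigma_T(x_0)}\big(\hat V(\sigma)-V(\sigma)\big)\le\epsilon/2 .$$

The first term of (2) is best for small $m$. The second is the finer result: it replaces growth by $m^2$ per step with growth by about $m\ln m$. To prove it, we estimate the $\alpha$-vectors of all plans at once from a small random tree of states. On that tree, the robot has few distinct behaviors.

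Running Algorithm 1 on the sample gives our main result.

**Theorem 3.** *Let the human be $L$-Lipschitz. Draw $k=\lceil C'_p\Phi\ln A\rceil$ reward parameters, and run Algorithm 1 on their empirical distribution with accuracy $\epsilon/2$. The returned plan has expected loss at most $\epsilon$ in the original game. The expected running time is*
$$A^{\,c}\operatorname{poly}(|X|),\qquad c=O_p(m\,\Phi\log D)=O_p\big(T\Lambda^T\epsilon^{-p}\log(2/\epsilon)\big).$$
*Neither $k$ nor $c$ depends on $X$ or $\Theta$.*

For a rational human, $\Lambda=O_p(m\ln m)$. For a Boltzmann-rational human, $\Lambda=O_p(m\ln^4m)$, uniformly in $\beta$.

Discounting can replace the bound on the horizon. When $\gamma L<1$, we define the $\alpha$-vector of an infinite plan as the limit of those of its truncations.

**Corollary 4.** *Let $T=\infty$, and fix $m,\gamma,L$ with $\gamma L<1$. A plan with expected loss at most $\epsilon$ can be found in expected time $A^{\operatorname{poly}(1/\epsilon)}\operatorname{poly}(|X|)$. If $L=1$, the number of samples is*
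$$O\big(\epsilon^{-d}\log(2/\epsilon)\log A\big),\qquad d=\max\Big\{p,\ \frac{\ln\Lambda}{\ln(1/\gamma)}\Big\}.$$

## 5. Related Work

**Value Alignment.** Fisac et al. (2017) plan for a Boltzmann-rational human by discretizing beliefs. Malik et al. (2018) also adapt two approximate POMDP solvers. One has an error bound that requires a dense set of beliefs, which in general is exponentially large in $|\Theta|$. The other has an asymptotic guarantee. Laidlaw et al. (2025) handle very large $\Theta$ empirically. Lazarski and Fisac (2026) solve the class of games in which one cost-free human action reveals the goal. Ananthakrishnan et al. (2026) study repeated one-round games with $m$ part of the input, and show that $1-1/e$ is the best efficiently achievable ratio. We know of no earlier polynomial-time approximation scheme for sequential CIRL with random transitions.

**Free Games.** With $T=2$ and a rational human, CIRL can be written as a two-prover game with independent questions. That case can be handled by the sampling method of Aaronson et al. (2014). Longer horizons alternate human choices with chance moves, and controlling this alternation is the content of Theorem 2.

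**POMDP Algorithms.** Adding one observation at a time, as Mix does for heavy states, comes from incremental pruning (Cassandra et al., 1997). One representative per grid cell is the standard device for approximate Pareto sets (Papadimitriou and Yannakakis, 2000). Our treatment of light states is randomized rounding (Raghavan and Thompson, 1987).

**Sampling and Complexity of Function Classes.** Kearns et al. (2002) introduced sampled planning trees whose size is independent of the state space. Ours use multilevel Monte Carlo (Giles, 2008), which Beck et al. (2023) applied to Bellman equations. We use the tree only in the analysis, to bound the complexity of a whole class of plans. This resembles entropy bounds for convex hulls (Carl et al., 1999). We also use the Gaussian composition argument of Bartlett and Mendelson (2002) and the quadratic offset of Liang et al. (2015).

## 6. Lower Bounds

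All games in this section have a rational human.

### 6.1 Samples

**Theorem 5.** *Let $0\le t<T\le\infty$ and $\epsilon\le\gamma^t/16$. For all $m,A\ge2$ there is a game with the following property. An algorithm that sees the prior only through $k$ samples, and has expected loss at most $\epsilon$ for every prior, needs*
$$k>\frac{(\gamma^2m)^t\lfloor\log_2A\rfloor}{384\,\epsilon^2}.$$

For $\gamma=1$ this is $\Omega(m^{T-1}\epsilon^{-2}\log A)$. The first term of (2) matches it up to a constant when $m$ and $T$ are fixed. The second matches it up to a factor $(C_p\ln m)^{T-1}\epsilon^{2-p}$.

For $T=\infty$ and fixed $m,\gamma$, take either $t=0$ or the largest admissible $t$. The resulting exponent of $1/\epsilon$ is $\max\{2,\ln m/\ln(1/\gamma)\}$. Its ratio to the exponent $d$ of Corollary 4 tends to 1 as $m$ grows.

### 6.2 Time

**Theorem 6.** *There is a constant $\epsilon_0>0$ such that the following hold for games with $A=2$, $\gamma=1$ and finite $\Theta$.*

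*(a) Fix $m\ge2$ and $\rho\in(0,1)$. Suppose that expected loss $\epsilon_0$ is achievable in expected time $2^{m^{(1-\rho)T}}\operatorname{poly}(|X|,|\Theta|)$. Then 3-SAT formulas with $S$ variables and clauses can be decided in randomized time $2^{O(S^{1-\rho/2})}$.*

*(b) If $m$ is part of the input, expected loss $\epsilon_0$ is not achievable in expected polynomial time, even for $T=2$, unless NP = RP.*

*(c) Computing $V^*$ exactly is NP-hard, even for $T=m=2$.*

The conclusion of (a) would contradict the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990). That hypothesis is unaffected by the refutations of the Exponential Time Hypothesis announced in 2026; see Brunner et al. (2026).

For comparison, fix $\rho>0$, $\epsilon$ and $A$. For all sufficiently large $m$, Theorem 3 gives time $2^{O(m^{(1+\rho)T})}\operatorname{poly}(|X|)$.

## 7. Discussion

With deterministic transitions, the robot can face $m^{T-1}$ histories at the last step, and enumerating its plans costs $A^{O(m^{T-1})}$. Our results show that random transitions and an infinite set of rewards make approximate planning only slightly harder than this. The exponent is governed by the number of action sequences with which the human can signal.

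The scheme is theoretical. Its constants are large, and we have run no experiments. A gap also remains for small $m$: for a rational human with two actions and $\gamma=1$, the sample complexity lies between $2^T$ and $4^T$, up to factors independent of $T$. We leave open whether $m^{T+o(T)}$ samples suffice for every fixed $m$.

## Appendix A. Proofs

For a random variable $Z$, write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. We use five known results. For (F2) and (F3), see Boucheron et al. (2013).

**(F1)** (Rio, 2009.) If the $Z_i$ are independent and centered and $q\ge2$, then $\|\sum_iZ_i\|_q^2\le(q-1)\sum_i\|Z_i\|_q^2$.

**(F2)** (Sudakov–Fernique.) If two finite centered Gaussian processes satisfy $\mathbb E(Z_i-Z_j)^2\le\mathbb E(Z'_i-Z'_j)^2$ for all $i,j$, then $\mathbb E\max_iZ_i\le\mathbb E\max_iZ'_i$.

**(F3)** If $Z_1,\dots,Z_A$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_uZ_u\le\max_u\mathbb EZ_u+\lambda\sqrt{2\ln A}$.

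**(F4)** (Symmetrization; see Bartlett and Mendelson, 2002.) For a finite class $F$ of bounded functions, let $\mathcal G(F)=\mathbb E_\xi\max_{f\in F}\frac1k\sum_i\xi_if(\theta_i)$, where the $\xi_i$ are independent standard Gaussians. Then
$$\mathbb E\max_{f\in F}\Big(\frac1k\sum_if(\theta_i)-\mathbb E_bf\Big)\le\sqrt{2\pi}\;\mathbb E\,\mathcal G(F).$$

**(F5)** (Dinur, 2007.) For some constant $g>0$, a 3-CNF formula of size $S$ can be mapped in polynomial time to one of size $S\operatorname{polylog}S$ with the following properties. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment satisfies at most a $1-g$ fraction of the new clauses.

### A.1 The Boltzmann Operator

**Lemma A.1.** *A Boltzmann-rational human is $(1+2\ln m)$-Lipschitz.*

*Proof.* Write $\pi_a=\pi_H(a\mid Q)$. Then $\partial B/\partial Q_a=\pi_a(1+\beta(Q_a-B))$. Since $B$ is the mean of $Q$ under $\pi$,
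$$\sum_a\pi_a|Q_a-B|=2\sum_a\pi_a(Q_a-B)_+\le2(\max_aQ_a-B).$$
The entropy of $\pi$ equals $\ln\sum_ae^{\beta Q_a}-\beta B$. It is therefore at least $\beta(\max_aQ_a-B)$, and it is at most $\ln m$. So the gradient has $\ell_1$ norm at most $1+2\ln m$. ∎

### A.2 Proof of Theorem 1

*Mix returns a $\delta$-summary.* Consider one trial of step 2 of Mix, and fix $\theta$. The difference $\sum_{y\text{ light}}P(y)\ell_y(\theta)-z(\theta)$ is a sum of independent centered variables bounded by $P(y)$. By (F1), its squared $\kappa$-norm is at most
$$\kappa\sum_{y\text{ light}}P(y)^2\le\kappa\eta=(\delta/4)^2.$$
Average the $\kappa$-th moments over $\theta$ and apply Markov's inequality. A trial fails with probability at most $2^{-\kappa}\le1/4$.

Each stored label is within $h+\delta/2$ of the sum for its selection. Conversely, the sum for any selection on the light states is within $h$ of some $z_0$ in every coordinate. The linear program for that $z_0$ is feasible, using point masses. So steps 1 and 2 give an $(h+\delta/2)$-summary of the light sums.

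For $w\in[0,1]^n$ we have $\|[z]-w\|\le\|z-w\|+h$, and every partial sum lies in $[0,1]^n$. Each heavy state therefore adds at most $h$ to the error, in both conditions defining a summary. Removing duplicates does not change the set of labels. The final error is at most $h+\delta/2+h/\eta\le\delta$.

*The backup.* Suppose that each $\Gamma_{t-1}(y)$ is a $\zeta_{t-1}$-summary of $(\alpha_\sigma)_{\sigma\in\Sigma_{t-1}(y)}$. This holds initially with $\zeta_0=0$. By the triangle inequality, $G_a$ is a $(\zeta_{t-1}+\delta)$-summary of the vectors
$$\bar\alpha_a=\sum_yP(y\mid x,a,u)\,\alpha_{v(a,y)},\tag{3}$$
taken over all continuations $v(a,\cdot)$.

Let $\sigma=(u,v)$ be a plan, and let the labels $g_a$ satisfy $\|g_a-\bar\alpha_a\|\le\zeta_{t-1}+\delta$ for every $a$. The true Q-values lie in $[0,1]$, so clipping does not increase the error. The label $\ell$ built from the $g_a$ thus satisfies
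$$\|\ell-\alpha_\sigma\|\le L\,\Big\|\max_a|g_a-\bar\alpha_a|\Big\|+h\le Lm^{1/\kappa}(\zeta_{t-1}+\delta)+h .$$
This applies to each constructed plan with its own labels. It also applies to an arbitrary plan, with suitable labels from the sets $G_a$. Hence $\Gamma_t(x)$ is a $\zeta_t$-summary, where $\zeta_t=Lm^{1/\kappa}(\zeta_{t-1}+2\delta)$.

Since $m^{T/\kappa}\le\sqrt e<2$, we get $\zeta_T\le4TL^T\delta\le\epsilon/2$. The norm $\|\cdot\|$ dominates the $L_1(b)$ norm. So some label has mean at least $V^*-\zeta_T$, and the returned plan has value at least $V^*-2\zeta_T$.

*Time.* There are $M=(1+1/h)^n=D^{O(n)}$ labels. A call to Mix solves $M$ linear programs with at most $|X|M$ variables, and takes expected time $\operatorname{poly}(|X|,M)$. For each $(t,x,u)$, Algorithm 1 makes $m$ such calls and examines at most $M^m$ tuples. ∎

### A.3 Proof of Theorem 2

Let $F_t(x)=(\alpha_\sigma)_{\sigma\in\Sigma_t(x)}$, a finite family. By (F4), it suffices to show that
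$$\mathcal G(F_T(x_0))\le\epsilon/6\tag{4}$$
for every fixed sample. We do so for each term of (2).

**The first term.** Let $\mathcal G_t=\max_x\mathcal G(F_t(x))$, so that $\mathcal G_0=0$. Fix $x$ and $u$. On plans that begin with $u$, compare the processes
$$Z_\sigma=\frac1k\sum_i\xi_i\alpha_\sigma(\theta_i),\qquad Z'_\sigma=\frac{\gamma L}k\sum_{i,a}\xi_{ia}\,\bar\alpha_a(\theta_i),$$
where $\bar\alpha_a$ is given by (3) and all multipliers are independent standard Gaussians.

The Lipschitz condition gives the hypothesis of (F2). The continuations for different pairs $(a,y)$ can be chosen separately. Therefore
$$\mathbb E\max_\sigma Z_\sigma\le\gamma L\sum_a\sum_yP(y\mid x,a,u)\,\mathcal G(F_{t-1}(y))\le\gamma Lm\,\mathcal G_{t-1}.$$
For each $u$, the variable $\max_\sigma Z_\sigma$ is $k^{-1/2}$-Lipschitz in $\xi$. By (F3),
$$\mathcal G_t\le\sqrt{2\ln A/k}+\gamma Lm\,\mathcal G_{t-1}.$$
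So (4) holds once $k\ge72\,\epsilon^{-2}\ln A\,\big(\sum_{t<T}(\gamma Lm)^t\big)^2$.

**The second term.** Put
$$q=\max\{2,\ln m\},\qquad s=\sum_{i\ge0}2^{-i(p-2)/2}<\infty.$$
Then $m^{1/q}\le e$ and $q\le3\ln m$.

Let $F$ be a finite indexed family of functions $\Theta\to[0,1]$. A **$(\tau,N)$-sketch** of $F$ is a random map $f\mapsto\hat f$, from $F$ to real functions on $\Theta$, such that:

- in every outcome, the map takes at most $e^N$ distinct values;
- $\|\hat f(\theta)-f(\theta)\|_q\le\tau$ for every $f$ and $\theta$.

All our sketches have finitely many outcomes. Say that $F$ has **size $K$** if it has a $(\tau,K\tau^{-p})$-sketch for every $\tau>0$. The zero map serves for $\tau\ge1$.

For a family of size $K$, fix once and for all a sketch $\hat f^{(j)}$ with $\tau=2^{-j}$ for each $j\ge1$, and let $\hat f^{(0)}=0$. The increment $Y^{(j)}_f=\hat f^{(j)}-\hat f^{(j-1)}$ satisfies
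$$\|Y_f^{(j)}(\theta)\|_q\le3\cdot2^{-j},\qquad \ln\#\{Y^{(j)}_f:f\in F\}\le2K2^{jp},\tag{5}$$
where the second bound holds in every outcome.

**Lemma A.2.** *Suppose that each family $F_y$ has size $K$, and let $P$ be a distribution on $X$. Then the family of averages $\bar f=\sum_yP(y)f_y$, with $f_y\in F_y$, has size $144\,s^2\,4^p\,qK$.*

*Proof.* Let $\tau<1$, and choose $J$ with $\tau/4<2^{-J}\le\tau/2$. For $1\le j\le J$ set
$$w_j=\big\lceil36\,s\,q\,2^{(J-j)(p+2)/2}\big\rceil .$$
Independently for each $j$ and each $i\le w_j$, draw $y\sim P$ and then the sketches of $F_y$ at levels $j$ and $j-1$. The same draws are used for all averages $\bar f$. Let $Y_{ji}$ be the resulting increment of $f_y$, and sketch $\bar f$ by
$$W=\sum_{j=1}^J\frac1{w_j}\sum_{i=1}^{w_j}Y_{ji}.$$

Fix $\theta$ and omit it from the notation. The expectations telescope to $\mathbb EW=\sum_yP(y)\,\mathbb E\hat f_y^{(J)}$, which is within $2^{-J}$ of $\bar f$. By (5), $\|Y_{ji}-\mathbb EY_{ji}\|_q\le6\cdot2^{-j}$. So (F1) gives
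$$\|W-\mathbb EW\|_q^2\le36\,q\sum_j\frac{4^{-j}}{w_j}\le\frac{4^{-J}}s\sum_{i\ge0}2^{2i-i(p+2)/2}=4^{-J}.$$
Hence $\|W-\bar f\|_q\le2\cdot2^{-J}\le\tau$.

In any outcome, the function $W$ is determined by the functions $Y_{ji}$. By (5), the logarithm of the number of possibilities is at most
$$\sum_j2w_jK2^{jp}\le144\,s\,qK2^{Jp}\sum_{i\ge0}2^{i(p+2)/2-ip}=144\,s^2qK2^{Jp}.$$
Finally, $2^{Jp}\le4^p\tau^{-p}$. ∎

**Lemma A.3.** *Let $C_p=432\,s^2(4e)^p$. Every $F_t(x)$ has size $K_t=\ln A\sum_{i<t}(\gamma^p\Lambda)^i$.*

*Proof.* The family $F_0(x)=\{0\}$ has size 0. For the inductive step, let $\tau<1$ and $\tau'=\tau/(e\gamma L)$. For each $(u,a)$, Lemma A.2 gives a sketch $W_a$ of the vectors (3) with accuracy $\tau'$. Sketch the plan $\sigma=(u,v)$ by
$$\hat\alpha_\sigma(\theta)=B_{x,\theta}\Big(\operatorname{clip}\big(r(x,a,u,\theta)+\gamma W_a(\theta)\big)_a\Big).$$
At each $\theta$,
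$$\|\hat\alpha_\sigma-\alpha_\sigma\|_q\le\gamma L\,\Big\|\max_a|W_a-\bar\alpha_a|\Big\|_q\le\gamma Lm^{1/q}\tau'\le\tau .$$
The function $\hat\alpha_\sigma$ is determined by $u$ and the $m$ functions $W_a$. The logarithm of the number of possibilities is thus at most
$$\ln A+m\cdot144\,s^24^pq\,K_{t-1}\Big(\frac{e\gamma L}\tau\Big)^p\le(\ln A+\gamma^p\Lambda K_{t-1})\,\tau^{-p}=K_t\tau^{-p}.\qquad∎$$

It remains to pass from sketches to (4). Let $F=F_T(x_0)$ and $K=K_T$. Regard functions as vectors of their values on the fixed sample, and write $|\cdot|$ for the Euclidean norm.

For a finite set $\mathcal Y\subset\mathbb R^k$ and $\lambda>0$,
$$\mathbb E_\xi\max_{Y\in\mathcal Y}\Big(\langle\xi,Y\rangle-\frac\lambda2|Y|^2\Big)\le\frac{\ln\#\mathcal Y}\lambda .$$
This follows from Jensen's inequality, because $\mathbb E\exp(\lambda\langle\xi,Y\rangle-\lambda^2|Y|^2/2)=1$ for each $Y$.

Apply this to the increments at level $j$, separately in each outcome of the sketches. By (5), $\mathbb E|Y_f^{(j)}|^2\le9k4^{-j}$ for every $f$. Moving the expectation over sketches outside the maximum gives
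$$\mathbb E_\xi\max_f\big\langle\xi,\mathbb EY^{(j)}_f\big\rangle\le\frac{2K2^{jp}}\lambda+\frac{9\lambda k4^{-j}}2 .$$
For the best $\lambda$, the right side is $6\sqrt{Kk}\,2^{j(p-2)/2}$.

Each $f$ is within $2^{-J}$ of $\sum_{j=1}^J\mathbb EY_f^{(j)}$ at every point, and $\mathbb E|\xi_i|\le1$. Hence
$$\mathcal G(F)\le2^{-J}+6s\sqrt{K/k}\;2^{J(p-2)/2}.$$
Choose $J$ with $\epsilon/24<2^{-J}\le\epsilon/12$. If $k\ge36s^2K(24/\epsilon)^p$, the second summand is at most $2^{-J}$, and (4) follows. Thus $C'_p=36s^2\,24^p$ works for both terms of (2). ∎

### A.4 Proofs of Theorem 3 and Corollary 4

*Theorem 3.* Plans do not refer to $\theta$, so the sampled game and the original game have the same plans. Let $\sigma^*$ be optimal in the original game, and let $\hat\sigma$ be the returned plan. Theorem 1 gives $\hat V(\hat\sigma)\ge\hat V(\sigma^*)-\epsilon/2$. Also $\mathbb E\hat V(\sigma^*)=V^*$. By Theorem 2,
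$$\mathbb EV(\hat\sigma)\ge\mathbb E\hat V(\hat\sigma)-\epsilon/2\ge V^*-\epsilon .$$

The running time follows from Theorem 1 with $n\le k$, because $A\cdot D^{O(mk)}=A^{O_p(m\Phi\log D)}$. For the second expression for $c$, use $\Phi\le2\epsilon^{-p}\Lambda^{T-1}$ and $m\log D=O(T\Lambda\log(2/\epsilon))$. ∎

*Corollary 4.* Changing the continuation values at depth $T'$ by at most 1 changes (1) at the root by at most $(\gamma L)^{T'}$. So the truncated $\alpha$-vectors converge, and truncation at $T'$ has error at most $(\gamma L)^{T'}$.

Take the least $T'$ with $(\gamma L)^{T'}\le\epsilon/4$. Apply Theorem 3 with horizon $T'$ and accuracy $\epsilon/2$, and continue the plan arbitrarily. The expected loss is at most $\epsilon$. Since $T'=O(\log(2/\epsilon))$, the exponent $c$ is polynomial in $1/\epsilon$.

If $L=1$, then $\gamma^{-(T'-1)}\le4/\epsilon$ and $\gamma^p\Lambda\le\gamma^{p-d}$. Hence $\sum_{t<T'}(\gamma^p\Lambda)^t\le T'(4/\epsilon)^{d-p}$, which gives the sample bound. ∎

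### A.5 Proof of Theorem 5

The *tree game of depth $t$* is defined as follows. For $t$ steps, the human's actions move down an $m$-ary tree, with no reward. At the leaf, the robot's action determines a reward, and play moves to an absorbing state with no further reward. For the purpose of its value, a plan is simply one robot action per leaf.

Let $I=\lfloor\log_2A\rfloor$. Identify the robot's actions with vectors in $\{\pm1\}^I$, letting any surplus actions be duplicates. A reward parameter is a triple $(j,i,\varsigma)$ consisting of a leaf, a coordinate and a sign. It pays 1 if play reaches leaf $j$ and the robot's action there has $u_i=\varsigma$. It pays 0 otherwise.

Let $\Delta=8\epsilon/\gamma^t\le1/2$. For a sign array $z=(z_{ji})$, define the prior
$$b_z(j,i,\varsigma)=\frac{1+\Delta z_{ji}\varsigma}{2m^tI}.$$
The human can do no better than go to her own leaf. So the loss of a plan is $\gamma^t\Delta$ times the fraction of pairs $(j,i)$ at which its sign differs from $z_{ji}$.

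If $z$ and $z'$ differ in one entry, then
$$\mathrm{KL}(b_z\,\|\,b_{z'})=\frac\Delta{m^tI}\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}{m^tI}.$$
Suppose that $k\le m^tI/(6\Delta^2)$, which is the threshold in the theorem. By Pinsker's inequality, the laws of the two samples have total variation distance at most $1/2$. For uniformly random $z$, each sign of the plan is therefore wrong with probability at least $1/4$. Some $z$ then has expected loss at least $\gamma^t\Delta/4=2\epsilon$. ∎

### A.6 Proof of Theorem 6

*(a)* Apply (F5) to obtain a formula with $\nu\le S\operatorname{polylog}S$ variables. Choose the least $T$ with $m^{T-1}\ge\nu$, so that $m^T\le m^2\nu$. Use the tree game of depth $T-1$, and assign a distinct leaf to each variable.

The reward parameter is a uniformly random clause. At the leaf of a variable, the robot chooses a truth value, and the reward is 1 if that value satisfies the clause. All other rewards are 0. A plan is then an assignment. The human steers to a variable that satisfies her clause whenever one exists. So the value of the plan is the fraction of clauses satisfied.

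Put $\epsilon_0=g/4$. If the formula is satisfiable, Markov's inequality shows that the returned assignment satisfies more than a $1-g$ fraction with probability at least $3/4$. If it is unsatisfiable, no assignment does. Stopping the algorithm at 12 times its expected time bound leaves success probability at least $2/3$. The time is $2^{O(\nu^{1-\rho})}\operatorname{poly}(S)\le2^{O(S^{1-\rho/2})}$.

*(b)* Use the same reduction with $T=2$ and $m=\nu$.

*(c)* We reduce from Max-Cut on a graph with vertex set $U$ and edge set $E$. The reward parameter is a uniformly random vertex. After the first step, the state becomes a uniformly random edge. The robot then names one of its two endpoints, and the reward is 1 if that endpoint is $\theta$.

The human's first action partitions $U$ into two sides. Given an edge and a side, the robot can name a vertex of that side exactly when the edge meets it. An edge meets two sides if it is cut, and one otherwise. Optimizing over both players gives
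$$V^*=\frac{|E|+\operatorname{maxcut}}{|U|\,|E|}.\qquad∎$$

## References

- Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.
- Ananthakrishnan, N., Bedaywi, M., Jordan, M. I., Russell, S., and Haghtalab, N. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.
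- Carl, B., Kyrezi, I., and Pajor, A. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 1999.
- Cassandra, A., Littman, M., and Zhang, N. Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes. *UAI*, 1997.
- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Fisac, J. F. et al. Pragmatic-pedagogic value alignment. *ISRR*, 2017.
- Giles, M. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- Hadfield-Menell, D., Dragan, A., Abbeel, P., and Russell, S. Cooperative inverse reinforcement learning. *NeurIPS*, 2016.
- Kearns, M., Mansour, Y., and Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- Laidlaw, C. et al. AssistanceZero: scalably solving assistance games. arXiv:2504.07091, 2025.
- Lazarski, E. and Fisac, J. F. Corrigible assistance in one round: pragmatic-pedagogic best response. arXiv:2607.27508, 2026.
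- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Malik, D., Palaniappan, M., Fisac, J. F., Hadfield-Menell, D., Russell, S., and Dragan, A. D. An efficient, generalized Bellman update for cooperative inverse reinforcement learning. *ICML*, 2018.
- Papadimitriou, C. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- Raghavan, P. and Thompson, C. Randomized rounding. *Combinatorica*, 1987.
- Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- Stearns, R. and Hunt, H. Power indices and easier hard problems. *Mathematical Systems Theory*, 1990.
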